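# A Coupling Perspective on the Topological Causal Hierarchy Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, elementary proof of the topological causal hierarchy theorem of Ibeling and Icard: the families of interventional distributions that determine all counterfactuals form a meager set. The proof takes two copies of a model's exogenous noise and lets the first variable choose which copy the others read. An experiment sees one copy at a time, whereas a counterfactual sees how the copies are coupled. One argument covers finitely or infinitely many variables, a known or unknown temporal order, and all six probabilities of causation. It also shows directly that the collapse set has empty interior, which with infinitely many variables does not follow from meagerness.

## 1 Introduction and Motivation

An experiment shows how a unit responds to one treatment. A counterfactual question asks how the same unit would have responded to several, and experiments need not settle it (see, e.g., [4, 10]). *Causal hierarchy theorems* say that this failure is typical. Bareinboim, Correa, Ibeling and Icard [2] proved such a theorem in terms of Lebesgue measure. Ibeling and Icard [6, Thm. 3] proved a topological version that allows infinitely many variables: the *collapse set*, on which interventional distributions determine all counterfactuals, is meager in the weak topology.

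The proof in [6], the only one we know, has two substantial parts. The first projects onto a two-variable space, describes that space using [11], and shows that the projection is open using a theorem about linear maps on convex sets [7]. The second puts a model in a standard form and exchanges parts of its noise along a measure-preserving Borel isomorphism. A case analysis then checks that no interventional distribution has changed.

In the present work each part is replaced by a direct construction. For genericity, we approximate a model by letting its variables occasionally toss fair coins. For separation, we run the model on two coupled copies $u_0,u_1$ of its noise, reading $u_x$ when the first variable has value $x$. Each copy has the original law, so a one-line calculation handles all interventions. We need no open mapping theorem, isomorphism theorem, standard form, or characterization of interventional distributions, and the proof uses no result of [6].

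The two-part plan is due to [6]. Our condition (R1) is a symmetric version of their "$Y$-good" inequalities, and the $\pm t$ perturbation of a $2\times2$ table appears in their Figure 2. Viewing counterfactuals as couplings of interventional distributions is also an established idea [1, 4]. De Lara [5] develops it for Markovian models, with noise indexed by the values of a variable's parents. Couplings within each treatment group underlie sharp bounds on probabilities of causation [9, 10]. Formula (4) below is a finite instance of gluing [12, Ch. 1], and Boeken, Forré and Mooij [3] use mixtures to prove that faithful distributions are dense. Our contribution is to apply the coupling to the entire noise of an arbitrary, possibly confounded model, and to prove density without projecting.

We recall the definitions in §§2–4 and give the whole proof in §5. The appendices contain extensions and two observations about the infinite case. The main proof does not depend on them.

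## 2 Structural Causal Models

We work in the setting of [6]. Fix a countable set $\mathbf V$ of at least two binary variables.

**Notation.** Write $\chi_{\mathbf Y}=\{0,1\}^{\mathbf Y}$ for $\mathbf Y\subseteq\mathbf V$. When $\mathbf Y$ is finite, a valuation $\mathbf y\in\chi_{\mathbf Y}$ also denotes the *cylinder* of points of $\chi_{\mathbf V}$ that extend it. An *order* is a total order $\prec$ on $\mathbf V$ in which each variable has finitely many predecessors.

### 2.1 SCMs, Interventions, Counterfactuals

**Definition 1.** A *structural causal model* (SCM) with order $\prec$ consists of a probability space $(\Omega,P)$ and a measurable *mechanism* $f_V(\mathbf p,u)\in\{0,1\}$ for each $V\in\mathbf V$. Here $\mathbf p$ is a valuation of the predecessors of $V$, and $u\in\Omega$ is the *noise*.

A mechanism may ignore some of its arguments. Requiring a Borel noise space, as [6] does, makes no difference: one can always replace $u$ by the point $(f_V(\mathbf p,u))_{V,\mathbf p}$ in a countable power of $\{0,1\}$.

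An *intervention* $\alpha$ replaces the mechanisms of finitely many variables by constants. Evaluating the variables in order then gives a measurable *solution* $m_\alpha:\Omega\to\chi_{\mathbf V}$. We write $()$ for the empty intervention and $x$ for $X:=x$. The $Y$-coordinates of $m_{()}(u)$ and $m_x(u)$ are written $Y(u)$ and $Y_x(u)$.

**Definition 2.** The *counterfactual distribution* of a model is the joint law of $(m_\alpha)_\alpha$. The model *induces* the interventional family $\mu=(\mu_\alpha)_\alpha$, where $\mu_\alpha$ is the law of $m_\alpha$.

If $X(u)=x$, then $m_x(u)=m_{()}(u)$. This property, called *consistency*, gives for every cylinder $\mathbf y$

$$
\begin{aligned}
P(X=x,\ m_x\in\mathbf y)&=\mu_{()}(x,\mathbf y),\\
P(X\ne x,\ m_x\in\mathbf y)&=\mu_x(\mathbf y)-\mu_{()}(x,\mathbf y).
\end{aligned}\tag{1}
$$

### 2.2 SCM Classes

Let $\mathfrak M_\prec$ be the class of SCMs with order $\prec$. When $\mathbf V$ is infinite we follow [6] in admitting only *atomless* models, those whose counterfactual distribution has no point mass.

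An *order class* is a nonempty union of classes $\mathfrak M_\prec$. The three kinds of class studied in [6] are order classes: a single $\mathfrak M_\prec$, the union $\mathfrak M_X$ over orders beginning with $X$, and the union $\mathfrak M$ over all orders.

## 3 The Causal Hierarchy

Interventional families make up Level 2 of the hierarchy, and counterfactual distributions make up Level 3.

### 3.1 The Collapse Set

**Definition 3.** For an order class $\mathfrak N$, let $\mathfrak S_2(\mathfrak N)$ be the set of families induced by its models. A quantity is *identified* at $\mu\in\mathfrak S_2(\mathfrak N)$ if all models in $\mathfrak N$ that induce $\mu$ agree on it. The *collapse set* $\mathfrak C_2(\mathfrak N)$ consists of the families at which the counterfactual distribution is identified. For $\mathfrak N=\mathfrak M$ we write $\mathfrak S_2$ and $\mathfrak C_2$.

### 3.2 Probabilities of Causation

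Fix variables $X\neq Y$ and values $x\ne x'$, $y\ne y'$. Put
$$\rho_k=P(X=k,\ Y_x=y,\ Y_{x'}=y').$$
By consistency, the *probabilities of causation* [8] for $(X,Y)$ can be written as follows.

| Probability of | Definition | Value |
|---|---|---|
| necessity and sufficiency (PNS) | $P(Y_x=y,\ Y_{x'}=y')$ | $\rho_x+\rho_{x'}$ |
| necessity | $P(Y_{x'}=y'\mid x,y)$ | $\rho_x/\mu_{()}(x,y)$ |
| sufficiency | $P(Y_x=y\mid x',y')$ | $\rho_{x'}/\mu_{()}(x',y')$ |
| disablement | $P(Y_{x'}=y'\mid y)$ | $\rho_x/\mu_{()}(y)$ |
| enablement | $P(Y_x=y\mid y')$ | $\rho_{x'}/\mu_{()}(y')$ |

The sixth, converse PNS, is PNS with $y$ and $y'$ exchanged.

## 4 The Weak Topology

Give $\mathfrak S_2(\mathfrak N)$ the topology of weak convergence in each coordinate $\alpha$. Indicators of cylinders are continuous, and their span is uniformly dense in the continuous functions on $\chi_{\mathbf V}$. So this is the coarsest topology in which all the maps $\mu\mapsto\mu_\alpha(\mathbf y)$ are continuous.

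A set is *nowhere dense* if its closure has empty interior, and *meager* if it is a countable union of such sets. A $G_\delta$ is a countable intersection of open sets. If a $G_\delta$ is dense, each of those open sets is dense and has a nowhere dense complement. Hence, in any space, the complement of a dense $G_\delta$ is meager and has empty interior.

## 5 Separation is Generic

We exhibit a dense $G_\delta$ on which collapse never occurs.

**Definition 4.** A family $\mu$ is *regular* if it satisfies the following conditions.

- **(R1)** $0<\mu_{()}(x,\mathbf y)<\mu_x(\mathbf y)$ for every variable $X$, value $x$, finite $\mathbf Y\subseteq\mathbf V\setminus\{X\}$ and $\mathbf y\in\chi_{\mathbf Y}$.
- **(R2)** If $\mathbf V$ is infinite, then for every integer $r\geq1$ there is a finite $\mathbf Y$ with $\max_{\mathbf y\in\chi_{\mathbf Y}}\mu_{()}(\mathbf y)<1/r$.

Condition (R1) says that both events in (1) have positive probability. Condition (R2) rules out atoms of $\mu_{()}$. An atom of a counterfactual distribution would project to an atom of $\mu_{()}$, so for infinite $\mathbf V$ *every model that induces a regular family is atomless*.

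**Lemma 1.** For every order class $\mathfrak N$, the regular families form a dense $G_\delta$ in $\mathfrak S_2(\mathfrak N)$. This set is open if $\mathbf V$ is finite.

*Proof.* Each instance of (R1) is an open condition, and so is (R2) for each fixed $r$. There are countably many conditions, and finitely many if $\mathbf V$ is finite.

For density, let $\mathcal M\in\mathfrak M_\prec\subseteq\mathfrak N$ induce $\mu$. Add to its noise independent fair bits $(c_V)_{V\in\mathbf V}$ and an independent bit $s$ that equals $1$ with probability $1/n$. Define a model $\mathcal N_n$ with order $\prec$ by

$$
V=\begin{cases}f_V(\mathbf p,u)&\text{if } s=0 \text{ and } V \text{ is among the first } n \text{ variables},\\ c_V&\text{otherwise.}\end{cases}
$$

For $X$ and $\mathbf Y$ as in (R1), the case $s=1$ contributes $2^{-|\mathbf Y|-1}/n$ to each probability in (1), so (R1) holds. The variables after the first $n$ are independent fair bits, so (R2) holds. Thus $\mathcal N_n$ induces a regular family $\mu^n$ and belongs to $\mathfrak M_\prec$.

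When $s=0$, the first $n$ variables behave as in $\mathcal M$ under every intervention. Hence $|\mu^n_\alpha(\mathbf y)-\mu_\alpha(\mathbf y)|\le 1/n$ once $\mathbf Y$ lies among them, and $\mu^n\to\mu$. ∎

**Lemma 2.** Let $\mathcal M\in\mathfrak M_\prec$ induce a regular family $\mu$. Let $X$ be the first variable and $Y$ any other. There are models $\mathcal M_t\in\mathfrak M_\prec$, for $t$ in an interval around $0$, that all induce $\mu$ and in which each probability of causation for $(X,Y)$ is strictly decreasing in $t$.

*Proof.* For each $x\in\{0,1\}$, the four events $E^x_{ky}=\{X=k,\ Y_x=y\}$ partition $\Omega$. They have positive probability by (R1). So for small $|t|$ the eight numbers

$$
q_t(k,i,j)=\frac{P(E^0_{ki})\,P(E^1_{kj})}{P(X=k)}+(-1)^{i+j}\,t\tag{2}
$$

are positive, and they satisfy

$$
\sum_j q_t(k,i,j)=P(E^0_{ki}),\qquad \sum_i q_t(k,i,j)=P(E^1_{kj}).\tag{3}
$$

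Draw a pair $(u_0,u_1)\in\Omega^2$ from

$$
Q_t=\sum_{k,i,j}q_t(k,i,j)\;P(\,\cdot\mid E^0_{ki})\otimes P(\,\cdot\mid E^1_{kj}).\tag{4}
$$

By (3), each of $u_0,u_1$ has law $P$. Also $X(u_0)=X(u_1)$ almost surely. Let $\mathcal M_t$ have this pair as its noise, with mechanisms

$$
X=X(u_0),\qquad V=f_V(\mathbf p,u_x)\quad\text{for }V\neq X,
$$

where $x$ is the value of $X$ in $\mathbf p$.

*Level 2 is unchanged.* Fix $\alpha$, and let $m^t_\alpha$ be the solution of $\mathcal M_t$. Since $X$ comes first, the valuations $m^t_\alpha(u_0,u_1)$, $m_\alpha(u_0)$ and $m_\alpha(u_1)$ almost surely give $X$ the same value. When that value is $x$, all other mechanisms read $u_x$, so $m^t_\alpha(u_0,u_1)=m_\alpha(u_x)$. Hence, for any Borel set $S\subseteq\chi_{\mathbf V}$ on which $X=x$,

$$
Q_t(m^t_\alpha\in S)=Q_t\big(m_\alpha(u_x)\in S\big)=\mu_\alpha(S).
$$

Adding the cases $x=0$ and $x=1$ shows that $\mathcal M_t$ induces $\mu$. Since $\mu$ is regular, $\mathcal M_t\in\mathfrak M_\prec$.

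*Level 3 changes.* In $\mathcal M_t$ the triple $(X,Y_0,Y_1)$ equals $(X(u_0),Y_0(u_0),Y_1(u_1))$, which has law $q_t$. Both $\rho_0$ and $\rho_1$ are entries of $q_t$ with $i\ne j$, so by (2) they strictly decrease in $t$. The denominators in §3.2 are positive and do not depend on $t$. ∎

**Example 1.** If the variables are independent fair coins, then $q_t(k,i,j)=\frac18+(-1)^{i+j}t$ and PNS equals $\frac14-2t$. At $t=\frac18$, changing $X$ never changes $Y$. At $t=-\frac18$ it always does. No experiment distinguishes these models.

**Theorem 1 (Topological Hierarchy).** For every order class $\mathfrak N$, the collapse set $\mathfrak C_2(\mathfrak N)$ is meager and has empty interior in $\mathfrak S_2(\mathfrak N)$. It is nowhere dense if $\mathbf V$ is finite. In particular, $\mathfrak C_2$ is meager in $\mathfrak S_2$.

*Proof.* By Lemma 2, the collapse set is disjoint from the dense $G_\delta$ of Lemma 1, which is open when $\mathbf V$ is finite. ∎

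The last sentence of the theorem is [6, Thm. 3], and $\mathfrak N=\mathfrak M_\prec$ gives the version with a known temporal order. By Lemma 2, any one of the six probabilities of causation witnesses the failure of collapse at every regular family.

The statistical consequence uses a separate result: a subset of $\mathfrak S_2$ is experimentally verifiable exactly when it is open [6, Thm. 2].

**Corollary 1.** Every nonempty open $H\subseteq\mathfrak S_2$, and hence every nonempty experimentally verifiable hypothesis, contains a family at which, for some pair $(X,Y)$, none of the probabilities of causation is identified.

*Proof.* By Lemma 1, $H$ contains a regular family. Apply Lemma 2. ∎

## 6 Conclusion

We derived the topological hierarchy theorem from two constructions. Adding a little independent randomness makes the consistency inequalities strict. Once they are strict, two copies of the noise can be coupled in a continuum of ways that agree on all experiments and disagree on counterfactuals.

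Both constructions preserve the temporal order, but they may add edges and confounding. Classes defined by a fixed graph or by independent noise terms would need constructions that respect those constraints.

## References

[1] A. Balke and J. Pearl. Counterfactual probabilities: Computational methods, bounds and applications. In *Proceedings of UAI*, 1994.

[2] E. Bareinboim, J. D. Correa, D. Ibeling, and T. Icard. On Pearl's hierarchy and the foundations of causal inference. Technical Report R-60, Causal AI Lab, Columbia University, 2020.

[3] P. Boeken, P. Forré, and J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024.

[4] A. P. Dawid. Causal inference without counterfactuals. *Journal of the American Statistical Association*, 95(450):407–424, 2000.

[5] L. De Lara. Canonical representations of Markovian structural causal models: A framework for counterfactual reasoning. arXiv:2507.16370, 2025.

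[6] D. Ibeling and T. Icard. A topological perspective on causal inference. In *Proceedings of NeurIPS*, 2021. Cited in the corrected version, arXiv:2107.08558.

[7] L. Midolo and G. De Marco. Right inverses of linear maps on convex sets. *Topology and its Applications*, 156(7):1186–1191, 2009.

[8] J. Pearl. Probabilities of causation: Three counterfactual interpretations and their identification. *Synthese*, 121:93–149, 1999.

[9] X. Shu and A. Li. Unified sharp bounds on probabilities of causation. arXiv:2610.27398, 2026.

[10] J. Tian and J. Pearl. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28:287–313, 2000.

[11] J. Tian, C. Kang, and J. Pearl. A characterization of interventional distributions in semi-Markovian causal models. In *Proceedings of AAAI*, 2006.

[12] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

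## Appendices

### A Extensions of §5

Like [6, Lem. 2], our Lemma 2 takes $X$ to be the first variable. The coupling in fact works whenever $X\prec Y$. This is best possible, because $Y\prec X$ forces $Y_0=Y_1$ and hence $\rho_0=\rho_1=0$.

**Proposition 1.** Lemma 2 holds for every pair $X\prec Y$.

*Proof.* Let $\mathbf Z$ be the set of predecessors of $X$. Put $K(u)=(\mathbf Z(u),X(u))$ and $E^x_{ky}=\{K=k,\ Y_x=y\}$. Intervening on $X$ does not change $\mathbf Z$, so these events have positive probability by (R1) for the cylinders $(\mathbf z,y)$. Define $q_t$ and $Q_t$ by (2) and (4), with $K$ in place of $X$. Then $u_0$ and $u_1$ have law $P$, and $K(u_0)=K(u_1)$ almost surely.

In $\mathcal M_t$, let the variables up to and including $X$ read $u_0$. A later variable reads $u_1$ if its argument $\mathbf p$ gives $(\mathbf Z,X)$ the value $(\mathbf Z(u_0),1)$. Otherwise it reads $u_0$.

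Fix $\alpha$ and $k=(\mathbf z,x)$. Put $e=1$ if both of the following hold, and $e=0$ otherwise:

- $\alpha$ makes no assignment that conflicts with $\mathbf z$;
- $\alpha$ sets $X:=1$, or it leaves $X$ alone and $x=1$.

For any $u$ with $K(u)=k$, induction along $\prec$ shows that $m_\alpha(u)$ gives $(\mathbf Z,X)$ the value $(\mathbf z,1)$ exactly when $e=1$.

Now suppose $K(u_0)=K(u_1)=k$. If $e=0$, every mechanism reads $u_0$. If $e=1$, then $m_\alpha(u_0)$ and $m_\alpha(u_1)$ agree on $(\mathbf Z,X)$, and every later mechanism reads $u_1$. In both cases $m^t_\alpha(u_0,u_1)=m_\alpha(u_e)$. So for Borel $S\subseteq\chi_{\mathbf V}$,

$$
Q_t\big(K(u_0)=k,\ m^t_\alpha\in S\big)=P(K=k,\ m_\alpha\in S).
$$

Summing over $k$ shows that $\mathcal M_t$ induces $\mu$, and so $\mathcal M_t\in\mathfrak M_\prec$.

The interventions $X:=0$ and $X:=1$ have $e=0$ and $e=1$ respectively, so $(K,Y_0,Y_1)$ has law $q_t$ in $\mathcal M_t$. Both $\rho_0$ and $\rho_1$ are sums of entries with $i\neq j$, and therefore strictly decrease in $t$. ∎

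**Remark 1 (Larger ranges).** The collapse set is still meager with empty interior if the ranges are countable sets containing $0$ and $1$. Cylinder probabilities still determine weak convergence. In Lemma 1, give each $c_V$ full support and no mass above $1/2$; the maximum in (R2) remains continuous by Scheffé's lemma.

In Lemma 2, define the events $E^x_{ky}$ using the indicators of $X=1$ and $Y_x=1$. Those with $k=0$ have positive probability by (R1). Apply the perturbation in (2) only for $k=0$, and omit terms of weight zero from (4). Let the mechanisms read $u_1$ when $X=1$ and $u_0$ otherwise. The Level 2 calculation then applies to the cases $X=1$ and $X\neq1$, while $P(Y_0=1,Y_1=1)$ varies with $t$.

### B Remarks on the Infinite Case

In [6], empty interior is deduced from meagerness by the Baire category theorem. That step is unavailable for infinite $\mathbf V$, which is why Lemma 1 proves density directly.

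**Proposition 2.** If $\mathbf V$ is infinite, then $\mathfrak S_2$ is meager in itself.

*Proof.* Let $F_X$ be the closed set of families with $\mu_{Z:=0}(X=1)=\mu_{Z:=1}(X=1)$ for all $Z\ne X$. Every model has a first variable, so the countably many sets $F_X$ cover $\mathfrak S_2$. It suffices to show that each has a dense complement.

Given a model inducing $\mu$, form $\mathcal N_n$ as in Lemma 1, with $n$ large enough that $X$ is among the first $n$ variables. The $(n+1)$st variable $Z$ ignores its predecessors, so we may move it to the front of the order. Now let $X$ copy $Z$ when $s=1$. As before, the resulting models are atomless and their families converge to $\mu$. These families lie outside $F_X$, because the two probabilities above differ by $1/n$. ∎

Finally, the two-variable inequalities alone do not suffice for separation among atomless models.

**Example 2.** Take the order $X\prec Y\prec W_1\prec W_2\prec\cdots$ and independent fair bits $a,b,c_1,c_2,\dots$. Let $X=a$ and $Y=b\oplus X$. Let $W_n=c_n$ if $Y=b\oplus X=1$ and $W_l=c_l$ for all $l<n$, and let $W_n=0$ otherwise. One of the two interventions on $X$ reveals the whole sequence $(c_n)$, so the model is atomless. Each event $\{X=k,\ Y_x=y\}$ has probability $1/4$.

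Let $\mu$ be the induced family, and let $\mathbf p$ be a valuation of the predecessors of $W_n$ in which $X=x$. Then

$$
\mu_{\mathbf p}(W_n=1)=\mu_x(\mathbf p,\ W_n=1),
$$

both sides being $2^{-n-1}$ if $Y=1$ in $\mathbf p$, and $0$ otherwise.

Consider any model in $\mathfrak M_\prec$ that induces $\mu$. The event measured on the right is contained in the event measured on the left, so they coincide almost surely. Thus, almost surely, $f_{W_n}(\mathbf p,u)=1$ implies $Y_x(u)=1$. On $\{Y_0=Y_1=0\}$, all mechanisms other than $f_X$ therefore vanish almost surely, and $(m_\alpha)_\alpha$ takes at most two values. Atomlessness forces this event to be null. It follows that PNS is identified in $\mathfrak M_\prec$:

$$
P(Y_0=0,\ Y_1=1)=P(Y_0=0)=\tfrac12 .
$$

This family is $Y$-good in the sense of [6]. So, with atomlessness as in [6, Def. 7], the separation lemma [6, Lem. 2] needs a further hypothesis when $\mathbf V$ is infinite. Condition (R2) supplies one, and by Lemma 1 it holds generically.
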